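\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{define}{Definition}
\newtheorem{property}{Property}
\newcommand{\SFone}{\textsf{\upshape SF[x+1]}}
\newcommand{\SFtwo}{\textsf{\upshape SF[x+2]}}
\newcommand{\Exact}{\textsf{\upshape SF-Exact}}
\newcommand{\Fill}{\textsf{\upshape SF-Fill}}

\begin{document}

\title{Two Container Tasks Suffice: Semi-Federated Scheduling of Heavy DAG Tasks without Packing Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Semi-federated scheduling serves a heavy DAG task with capacity requirement $x+\epsilon$ by $x$ dedicated processors and by container tasks of total load $\epsilon$, which are partitioned onto shared processors. This avoids rounding $\epsilon$ up, but leaves a bin-packing loss, because $\epsilon$ cannot be divided freely: the smaller of two container tasks may have to be at most $\epsilon$ times the larger. We ask how much of this loss is unavoidable, and prove that for heavy tasks none is. A set of heavy constrained-deadline tasks is schedulable whenever its requirements sum to at most the number of processors, with two container tasks per task and partitioned EDF. No test that sees only the requirements can accept more, and the result fails if the permitted ratio is reduced by any constant factor. We also lower the requirements themselves, by extending the multi-path response time bound to uniform multiprocessors. With more container tasks, light tasks can be included without loss if their total density is small enough relative to the large heavy tasks.
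\end{abstract}

\section{Introduction}

A parallel real-time task is commonly described by a directed acyclic graph (DAG), and is called \emph{heavy} if it cannot meet its deadline on one processor. Federated scheduling \cite{li} computes a real-valued capacity requirement for each heavy task and rounds it up to a number of dedicated processors. The rounding can nearly double the size of the platform.

Jiang, Guan, Long and Yi \cite{jiang} introduced \emph{semi-federated scheduling} to avoid the rounding. The fractional part $\epsilon$ of a requirement is served by sequential \emph{container tasks}, which share processors under partitioned EDF. Their algorithm \SFone\ uses one container task per heavy task, and \SFtwo\ may cut it in two. Both still lose capacity when they pack the container tasks. For instance, both need $2n$ processors for $n$ tasks of requirement $1.8$, just as federated scheduling does. It is natural to ask \emph{how much of this packing loss is unavoidable}.

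If every cut were allowed, McNaughton's wrap-around rule \cite{mcnaughton} would lose nothing. The difficulty is that an even cut can slow down the critical path. For a task of requirement $1+\epsilon$, the analysis in \cite{jiang} allows a cut only if the smaller piece is at most $\epsilon$ times the larger. Thus a container task of load $0.1$ can give away less than $0.01$. One would expect such rigid items to leave gaps, and their optimal packing to be hard to find.

We show that they can always be packed without gaps, and efficiently. Throughout, tasks are sporadic with constrained deadlines, the critical path of each heavy task is shorter than its deadline, and preemption and migration have no cost. We proceed in three steps.

First, we extend the multi-path response time bound of He, Guan, Zhao and Lv \cite{multipath} from identical to uniform multiprocessors (Theorem~\ref{t:bound}). This gives each heavy task a real-valued requirement $\kappa_i$ that is no larger than the one in \cite{jiang}, and that still permits every cut of ratio at most $\epsilon$.

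Second, we prove the main combinatorial result (Theorem~\ref{t:pack}). Suppose that an item of size $a<1$ may be cut once, with the smaller piece at most $a$ times the larger. Then any items $a_1,\dots,a_n$ fit into $\lceil\sum a_i\rceil$ unit bins, and a packing can be found with $O(n\log n)$ operations.

Finally, we derive two scheduling algorithms. The first schedules any set of heavy tasks on $m$ processors whenever
\begin{equation}\label{e:test}
\sum_i\kappa_i\le m,
\end{equation}
with at most two container tasks per task (Theorem~\ref{t:exact}). The second uses more container tasks to fill the gaps left by light tasks, provided that their total density is small enough (Theorem~\ref{t:fill}).

On sets of heavy tasks, the first algorithm strictly dominates \SFone, \SFtwo, and federated scheduling with the multi-path bound. Condition (\ref{e:test}) is the best possible condition on the requirements alone. Moreover, the cutting rule of \cite{jiang} lies exactly at a threshold: a more even cut can cause a deadline miss, while a rule stricter by any constant factor can lose a constant fraction of the platform (Theorem~\ref{t:limits}).

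These results need nothing from the runtime system beyond the work-conserving dispatching of \cite{jiang}. Appendix-A shows that if the dispatcher is changed to force vertices off their dedicated processors, then (\ref{e:test}) can be reached by a simpler packing, which also works on-line.

\section{Preliminary}

\subsection{Task Model}

A set of sporadic DAG tasks runs on $m$ identical unit-speed processors. Task $\tau_i$ has minimum release separation $T_i$ and relative deadline $D_i\le T_i$. It has $N_i$ vertices, each a sequential piece of work with a positive worst-case execution time (WCET). An unfinished vertex is \emph{eligible} once all its ancestors have finished.

A \emph{chain} is a set of vertices that is totally ordered by the ancestor relation. Let $C_i$ be the total WCET of $\tau_i$, and $L_i$ the largest total WCET of a chain. More generally, let $W_i(k)$ be the largest total WCET of $k$ disjoint chains, so that $W_i(1)=L_i$. These values can be computed in polynomial time by minimum-cost flow \cite[Theorem~2]{multipath}.

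A task is \emph{heavy} if its density $C_i/D_i$ exceeds $1$, and \emph{light} otherwise. We assume $L_i<D_i$ for heavy tasks. Their capacity requirement in \cite{jiang} is
\[
\gamma_i=\frac{C_i-L_i}{D_i-L_i}>1 .
\]
We drop the index $i$ when discussing a single task.

\subsection{Semi-Federated Scheduling}\label{s:sf}

This subsection recalls the framework of \cite{jiang}. A heavy task owns some dedicated processors, each of load $1$, and some container tasks, each with a load in $(0,1)$. Write all its loads as $\delta_1\ge\dots\ge\delta_s$, and let $S_q=\delta_1+\dots+\delta_q$, with $S_0=0$. A light task runs sequentially, and its load is its density. Every container task and light task is bound to one shared processor, which runs EDF.

The loads of a heavy task are viewed as the speeds of a uniform multiprocessor. A scheduling sequence on this platform is \emph{work-conserving} if, whenever $q$ vertices are eligible, $\min(q,s)$ of them run on the fastest $\min(q,s)$ processors. The assignment changes only finitely often.

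A runtime \emph{dispatcher} simulates such a sequence, with every vertex taking its WCET. Any work-conserving sequence will do, and the following form is convenient. The dispatcher reassigns vertices only when one finishes in the simulation, and leaves vertices on dedicated processors in place. This divides a release into at most $N$ \emph{phases}, whose lengths are known when they start. In a phase of length $\Delta$, a busy container task of load $\delta$ releases a job that executes $\delta\Delta$ units of its vertex and is due at the end of the phase. If a vertex finishes early in reality, its jobs are shorter and the simulation is unchanged.

\begin{property}[cf.\ \cite{jiang}]\label{p:runtime}
Suppose that every processor has total load at most $1$, and that every heavy task has simulated response time at most its deadline. Then all tasks meet their deadlines.
\end{property}

\begin{proof}
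The jobs of one container task or light task have disjoint windows. Each has WCET at most the load times the length of its window. Running every job at a rate equal to its load would therefore meet all deadlines on a shared processor. EDF is optimal on one processor \cite{dertouzos}, so it meets them too. Hence the work of every phase is done within that phase.
\end{proof}

\section{A Single DAG with Fractional Capacity}

In this section we determine load vectors on which a heavy task meets its deadline.

\subsection{Response Time Bound}

For $0\le j<s$, let
\[
\lambda_j=\max_{j<q\le s}\frac{S_s-S_q}{\delta_q}.
\]
This is the \emph{uniformity} \cite{funk,jiang} of the platform without its $j$ fastest processors.

\begin{theorem}\label{t:bound}
For every $0\le j<s$, the response time of a DAG in a work-conserving sequence on speeds $\delta_1\ge\dots\ge\delta_s>0$ satisfies
\begin{equation}\label{e:bound}
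R\le\frac{C-W(j+1)+(1+\lambda_j)L}{S_s-S_j}.
\end{equation}
\end{theorem}

\begin{proof}
Fix disjoint chains $H_0,\dots,H_j$ of total WCET $W(j+1)$, and call their vertices \emph{covered}. At most one vertex of a chain runs at a time. Divide $[0,R)$ into intervals in which the assignment is constant and no vertex finishes. We use the following fact.

\begin{itemize}
\item[($*$)] If $v$ is unfinished and some processor is idle, then $v$ or an ancestor of $v$ is running.
\end{itemize}
Indeed, $v$ or one of its ancestors is eligible, and all eligible vertices run when a processor is idle. We now construct two chains.

For the first, visit the intervals with an idle processor from last to first. In the last one, pick any running vertex. In each earlier one, use ($*$) to pick a running vertex that equals the previous pick or is its ancestor. The picks form a chain $\pi$ that is running whenever a processor is idle.

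For the second, call an interval \emph{special} if (a) every $H_k$ has a running vertex, or (b) every running vertex is covered. Visit the special intervals from last to first, and pick a covered running vertex in each. The first pick is arbitrary. Suppose that the previous pick is $v\in H_k$; it is unfinished in the current interval.
\begin{itemize}
\item If (a) holds, pick the running vertex of $H_k$. It cannot be a proper descendant of $v$, so it is $v$ or an ancestor of $v$.
\item Otherwise (b) holds and at most $j<s$ vertices run. By ($*$), $v$ or an ancestor of $v$ is running. It is covered by (b), and we pick it.
\end{itemize}
The picks form a chain $\rho$ of covered vertices that is running in every special interval.

Consider an interval with $q$ running vertices. Call a running vertex \emph{counted} if it is uncovered or lies in $\rho$, and let $\sigma$ be the total speed of the counted vertices. Some running vertex is counted, since either an uncovered vertex runs or (b) holds. At most $j$ running vertices are not counted, since $j+1$ covered vertices run only when (a) holds, and then one of them lies in $\rho$. Therefore
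\begin{equation}\label{e:sigma}
\sigma\ge\delta_q\quad\text{and}\quad\sigma\ge S_q-S_j .
\end{equation}
Let $\sigma_\pi\ge0$ be the speed at which $\pi$ is running. If $q<s$, then $\sigma_\pi\ge\delta_q$. We claim that
\begin{equation}\label{e:rate}
\sigma+\lambda_j\sigma_\pi\ge S_s-S_j .
\end{equation}
For $q=s$ this follows from (\ref{e:sigma}). For $j<q<s$ it follows from (\ref{e:sigma}) and $\lambda_j\delta_q\ge S_s-S_q$. For $q\le j$ the left side is at least
\[
(1+\lambda_j)\delta_{j+1}\ge\delta_{j+1}+S_s-S_{j+1}=S_s-S_j .
\]

Over $[0,R)$, the integral of $\sigma$ is the total WCET of the uncovered vertices and of $\rho$, which is at most $C-W(j+1)+L$. The integral of $\sigma_\pi$ is at most $L$. Integrating (\ref{e:rate}) gives (\ref{e:bound}).
\end{proof}

For $j=0$, (\ref{e:bound}) is the bound $(C+\lambda_0L)/S_s$ of \cite{jiang}. For unit speeds it is the bound $L+(C-W(j+1))/(s-j)$ of \cite{multipath}.

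\subsection{Capacity Requirement}

\begin{define}\label{d:kappa}
The \emph{multi-path requirement} of a heavy task is
\[
\kappa=\min_{0\le j<N}\left\{j+\max\left(1,\frac{C-W(j+1)}{D-L}\right)\right\}.
\]
We fix an index $j$ attaining the minimum, and write $g=\kappa-j$ and $\epsilon=\kappa-\lfloor\kappa\rfloor$.
\end{define}

The term for $j=0$ is $\gamma$ and every other term is at least $2$, so $1<\kappa\le\gamma$. The least number of dedicated processors on which the bound of \cite{multipath} is at most $D$ is exactly $\lceil\kappa\rceil$. Our algorithms do not use the minimality of $j$. If only $C$ and $L$ are known at design time, one may take $j=0$ and $\kappa=g=\gamma$.

\begin{lemma}\label{l:loads}
Let the loads of a heavy task sum to $\kappa$. Every work-conserving sequence has $R\le D$ in either of these cases:
\begin{enumerate}
\item there are $\lfloor\kappa\rfloor$ dedicated processors and container loads $\delta'\ge\delta''\ge0$ with $\delta''\le\epsilon\delta'$, where zero loads are omitted;
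\item there are at least $j+1$ dedicated processors and at most $\lfloor g\rfloor$ container tasks.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $g\ge1$, we have $\lfloor\kappa\rfloor\ge j+1$ and hence $\epsilon\le g-1$. In both cases there are at least $j+1$ dedicated processors, so $S_s-S_j=g$.

We check that $\lambda_j\le g-1$. For a dedicated processor $q>j$, the ratio $(S_s-S_q)/\delta_q$ is $\kappa-q\le g-1$. For a container task, the ratio is at most $\epsilon$ in case 1. In case 2 it is at most $\lfloor g\rfloor-1$, because at most that many loads follow and none is larger. By Theorem~\ref{t:bound} and Definition~\ref{d:kappa},
\[
R\le L+\frac{C-W(j+1)}{g}\le D. \qedhere
\]
\end{proof}

\section{Packing the Container Tasks}

We now treat the fractional parts as \emph{items} and the shared processors as unit \emph{bins}. Following case 1 of Lemma~\ref{l:loads}, a cut of an item of size $a\in(0,1)$ into two pieces is \emph{legal} if the smaller piece is at most $a$ times the larger. A piece may be empty. Put
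\[
h(a)=\frac{a}{1+a},\qquad f(a)=a-h(a)=a\,h(a).
\]
Both functions are increasing and are below $1/2$ on $[0,1)$. A piece can be taken legally from an item of size $a$ exactly when its size lies in
\[
[0,f(a)]\cup[h(a),a].
\]

\begin{theorem}\label{t:pack}
Any $n$ items with sizes in $(0,1)$ and total size $A$ can be cut legally, each at most once, and packed into $\lceil A\rceil$ bins, of which $\lfloor A\rfloor$ are exactly full. The packing can be found with $O(n\log n)$ arithmetic operations and comparisons.
\end{theorem}

We fill the bins one at a time, taking items in order of size and carrying the excess forward. Carried pieces cannot be cut again, so a large carry can make the next bin impossible to fill. The key idea is that a large carry can always be arranged to contain a small separate part, of roughly any size that the next bin needs.

\subsection{Taking a Small Amount}

A given set of items need not yield a prescribed amount exactly. The following lemma obtains it within a factor of two.

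\begin{lemma}\label{l:dust}
Let $0\le b<1$ and $0<y\le1/2$. Consider uncut items, each of size at least $b$, with total size
\[
\mu\ge y+\tfrac12-h(b).
\]
One can take a legal piece from each so that the pieces have total size in $[y/2,y]$.
\end{lemma}

\begin{proof}
If some item has $h(a)\le y\le a$, take a piece of size $y$ from it and nothing else. Otherwise every item is \emph{small} ($a<y$) or \emph{large} ($h(a)>y$). If a small item has size at least $y/2$, take that item alone.

In the remaining case, take the small items whole, one at a time. Then let the piece of each large item grow continuously from $0$ to $f(a)$, one item after another. The total taken never jumps by $y/2$ or more. So it visits $[y/2,y]$, provided that its final value is at least $y/2$.

Let $t=\max(y,h(b))$, so that $y\le t\le1/2$. In the end, a small item contributes $a\ge at$ and a large item contributes $a\,h(a)\ge at$. The final value is therefore at least
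\[
\mu t\ge(y+\tfrac12-t)\,t=\tfrac y2+(t-y)(\tfrac12-t)\ge\tfrac y2 . \qedhere
\]
\end{proof}

\subsection{Filling the Bins}

Sort the items so that $a_1\le\dots\le a_n$, and let $M=\lfloor A\rfloor$. For $1\le r\le M$, let $k_r$ be the least index with $a_1+\dots+a_{k_r}\ge r$, and put
\[
b_r=a_{k_r},\qquad w_r=a_1+\dots+a_{k_r}-r .
\]
Then $0\le w_r<b_r$. Set $k_0=b_0=w_0=0$. Since all sizes are below $1$, the indices $k_r$ are strictly increasing. The \emph{block} $B_r$ consists of the items $k_{r-1}+1,\dots,k_r$. Its total size is $1+w_r-w_{r-1}$. Each of its items is at least $b_{r-1}$ and is larger than $w_{r-1}$.

\begin{define}
An \emph{$r$-packing} cuts the items of $B_1,\dots,B_r$ legally and fills bins $1,\dots,r$ exactly with some of the pieces. The other pieces, of total size $w_r$, form its \emph{carry}. A \emph{$y$-reserve} is a subset of the carried pieces with total size in $[y/2,y]$.
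\end{define}

The empty set is a $0$-reserve. Define
\[
Y_r=\max(0,\;w_r-h(b_r)).
\]

\begin{lemma}\label{l:induction}
For every $0\le r\le M$ and every $y\in[0,Y_r]$, there is an $r$-packing with a $y$-reserve.
\end{lemma}

\begin{proof}
We use induction on $r$. The case $r=0$ is trivial. For $r\ge1$, the carry of an $(r-1)$-packing and the block $B_r$ together have size $1+w_r$. It suffices to \emph{hold back} pieces of total size exactly $w_r$, without cutting any carried piece. The rest then fills bin $r$.

\emph{Case 1: $w_r>h(b_r)$.} Put $y'=\min(y,Y_{r-1})$ and $y''=y-y'$. By induction, take an $(r-1)$-packing with a $y'$-reserve, and hold back this reserve.

The items of $B_r$ other than the last have total size $\mu=1+w_r-w_{r-1}-b_r$. If $y''>0$, then $y''\le Y_r<f(b_r)<1/2$ and
\begin{align*}
y''&\le Y_r-Y_{r-1}\\
&\le w_r-h(b_r)-w_{r-1}+h(b_{r-1})\\
&=\mu-1+f(b_r)+h(b_{r-1})\\
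&\le\mu-\tfrac12+h(b_{r-1}).
\end{align*}
So Lemma~\ref{l:dust}, with $b=b_{r-1}$, gives legal pieces of these items with total size in $[y''/2,y'']$. Hold them back too.

The pieces held so far have total size $d\in[y/2,y]$, and they are the new reserve. Since $d\le Y_r$, we have $h(b_r)\le w_r-d<b_r$. So we can legally hold back a piece of size $w_r-d$ from the last item, which completes the total.

\emph{Case 2: $w_r\le h(b_r)$.} Here $y=0$, so any $r$-packing will do. Hold back whole items of $B_r$, in order, as long as their total stays at most $w_r$. Since $w_r<b_r$, this stops at some item, of size $e$ say. The amount still to be held back is some $z\in[0,e)$. If $z\ge h(e)$, take it from this item and use any $(r-1)$-packing.

Assume now that $z<\eta$, where $\eta=h(e)$. Let $Q$ consist of this item and the later items of $B_r$. Its total size is
\[
\nu=1+z-w_{r-1}.
\]
Every item of $Q$ has $f(a)\ge\eta a$. By taking pieces proportional to the item sizes, we can therefore hold back any amount in $[0,\eta\nu]$ from $Q$. If $z\le\eta\nu$, we are done with any $(r-1)$-packing.

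Otherwise put $y'=2(z-\eta\nu)>0$. We claim that
\begin{equation}\label{e:request}
y'\le z\quad\text{and}\quad y'\le Y_{r-1}.
\end{equation}
For the first inequality, note that $\nu\ge1-w_{r-1}$ and $\nu\ge e>w_{r-1}$. Hence $\nu>1/2$, so $2\eta\nu>\eta>z$ and $y'<z$. For the second, $z<\eta$ gives
\begin{align*}
y'/2&=z(1-\eta)-\eta(1-w_{r-1})\\
&<\eta(1-\eta)-\eta(1-w_{r-1})=\eta(w_{r-1}-\eta).
\end{align*}
In particular $w_{r-1}>\eta$. As $h(b_{r-1})\le\eta<1/2$, we get $y'<w_{r-1}-h(b_{r-1})\le Y_{r-1}$. This proves (\ref{e:request}).

By induction, take an $(r-1)$-packing with a $y'$-reserve, and let $d$ be the size of the reserve. Then $z-\eta\nu\le d\le z$. Hold back the reserve, and hold back the remaining $z-d\in[0,\eta\nu]$ from $Q$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:pack}]
Take an $M$-packing from Lemma~\ref{l:induction}. Its carry and the items after $B_M$ have total size $A-M<1$. They fit into one more bin, which is not needed if $A=M$.

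In the proof of Lemma~\ref{l:induction}, the value $y'$ requested from step $r-1$ depends only on $y$ and the item sizes; it is $0$ when any $(r-1)$-packing will do. So a backward pass over the blocks, starting with $y=0$ at $r=M$, computes all requests. A forward pass then makes the cuts. With reserves kept as linked lists, each pass takes $O(|B_r|)$ operations on block $B_r$. Sorting dominates the cost.
\end{proof}

Appendix-B gives an example in which a reserve is used.

\section{Scheduling Algorithms}

Let $\Gamma$ be the sum of $\kappa_i$ over the heavy tasks, and let $U$ be the total density of the light tasks.

\subsection{The First Algorithm: \Exact}

\Exact\ works in three steps.
\begin{enumerate}
\item Give each heavy task $\lfloor\kappa_i\rfloor$ dedicated processors.
\item Cut and pack the nonzero fractional parts $\epsilon_i$ by Theorem~\ref{t:pack}.
\item Make each bin a shared processor, and each nonempty piece a container task on it.
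\end{enumerate}

\begin{theorem}\label{t:exact}
\Exact\ schedules every set of heavy tasks with $L_i<D_i\le T_i$ on $\lceil\Gamma\rceil$ processors, and hence on $m$ processors whenever $\Gamma\le m$. Task $\tau_i$ has at most two container tasks, which together release at most $2N_i$ jobs per release of $\tau_i$. At most one of the processors used has load below $1$.
\end{theorem}

\begin{proof}
The number of processors is $\sum\lfloor\kappa_i\rfloor+\lceil\sum\epsilon_i\rceil=\lceil\Gamma\rceil$, and at most one is not full by Theorem~\ref{t:pack}. All cuts are legal, so case 1 of Lemma~\ref{l:loads} and Property~\ref{p:runtime} show that all deadlines are met. There are at most $N_i$ phases, and a container task releases at most one job in each.
\end{proof}

EDF preempts only when a job is released. So each release of $\tau_i$ causes at most $2N_i$ preemptions on shared processors, whatever the number of tasks and processors.

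Theorem~\ref{t:exact} also says that, for the purpose of allocation, all heavy tasks together behave like one task of requirement $\Gamma$. Light tasks can be added whenever they and one extra load $\Gamma-\lfloor\Gamma\rfloor$ can be partitioned onto $m-\lfloor\Gamma\rfloor$ processors.

\subsection{The Second Algorithm: \Fill}

Light tasks are not cut, so the condition $\Gamma+U\le m$ cannot always suffice in this framework. Three light tasks of density $2/3$ cannot be partitioned onto two processors. However, heavy tasks with $g_i\ge3$ can fill the gaps that light tasks leave. Define
\[
\beta=\sum_{\tau_i\ \mathrm{heavy}}\max(0,\lfloor g_i\rfloor-2),
\]
and call a processor \emph{partial} if its load lies in $(0,1)$. \Fill\ works as follows.
\begin{enumerate}
\item Partition the light tasks by First-Fit.
\item Allocate the heavy tasks with $g_i<3$ on other processors by \Exact.
\item Take the remaining heavy tasks in turn. For $\tau_i$, choose $\lfloor g_i\rfloor-1$ partial processors, or all of them if there are fewer. Fill each exactly with a container task of $\tau_i$. Serve the integer part of the rest of $\kappa_i$ by dedicated processors, and its fractional part, if any, by a container task on an empty processor.
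\end{enumerate}

\begin{theorem}\label{t:fill}
Consider a set of constrained-deadline tasks whose heavy tasks have $L_i<D_i$. If $2U\le\beta$, then \Fill\ schedules it on $\lceil\Gamma+U\rceil$ processors. Heavy task $\tau_i$ has at most $\max(2,\lfloor g_i\rfloor)$ container tasks.
\end{theorem}

\begin{proof}
In step 3, the gaps filled by $\tau_i$ total at most $g_i-1$, so at least $j_i+1$ of its requirement remains. Thus it gets at least $j_i+1$ dedicated processors and at most $\lfloor g_i\rfloor$ container tasks. Lemma~\ref{l:loads} and Property~\ref{p:runtime} show that all deadlines are met.

Any two processors used by First-Fit have total load above $1$, so step 1 uses at most $\lceil2U\rceil\le\beta$ processors. After step 2, at most $\beta+1$ processors are partial. If $P$ processors are partial before $\tau_i$ is treated in step 3, then at most $\max(1,P-(\lfloor g_i\rfloor-2))$ are partial afterwards. So at most one is partial at the end. The total load is $\Gamma+U$, which gives the processor count.
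\end{proof}

\section{Performance Comparisons and Limits}

Our comparisons are analytical; we report no experiments. We first compare \Exact\ with earlier algorithms.

\begin{theorem}\label{t:dominance}
On sets of heavy tasks, \Exact\ strictly dominates
\begin{enumerate}
\item federated scheduling with Graham's bound \cite{li} or the multi-path bound \cite{multipath};
\item \SFone\ and \SFtwo\ \cite{jiang};
\item for implicit deadlines, reservation-based federated scheduling with the budget condition of \cite{reservation}.
\end{enumerate}
\end{theorem}

\begin{proof}
Federated scheduling uses at least $\sum\lceil\kappa_i\rceil\ge\Gamma$ processors. \SFone\ and \SFtwo\ allocate total load $\sum\gamma_i\ge\Gamma$. In \cite{reservation}, task $\tau_i$ has $m_i$ sequential servers, each with budget at most $D_i$, and their total budget is at least $C_i+(m_i-1)L_i$. This forces $m_i\ge\gamma_i$. When $D_i=T_i$, their utilization is thus at least $(C_i+(\gamma_i-1)L_i)/D_i=\gamma_i$, and strictly more if $\gamma_i$ is not an integer. In each case, acceptance implies $\Gamma\le m$.

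For strictness, take $n$ implicit-deadline tasks with $\gamma_i=\kappa_i=9/5$, where $5$ divides $n$. \Exact\ uses $9n/5$ processors. The servers of \cite{reservation} need more, and federated scheduling and \SFone\ need $2n$.

\SFtwo\ also needs $2n$. With fewer than $n$ shared processors, its Worst-Fit step either fails, or puts one or two container tasks on each of them and two on at least one. Its scraping step then cuts off a piece of load $f(4/5)=16/45$. Any processor still open has only $1/5=9/45$ free, so the algorithm fails.
\end{proof}

Next we show that the total requirement cannot be exceeded, and that the cutting rule can be neither relaxed nor tightened.

\begin{theorem}\label{t:limits}
The following statements hold.
\begin{enumerate}
\item For any $x_1,\dots,x_n>1$ with $\sum x_i>m$, there are implicit-deadline heavy tasks with $\kappa_i=\gamma_i=x_i$ that no algorithm can schedule on $m$ processors.
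\item Let $\delta'\ge\delta''$, $\delta'+\delta''=\epsilon\in(0,1)$ and $\delta''>\epsilon\delta'$. Some task with $\kappa=\gamma=1+\epsilon$ misses its deadline in a work-conserving sequence on loads $(1,\delta',\delta'')$.
\item Let $0\le\theta<1$ and $1/(2-\theta)<\epsilon<1$. Suppose that each of $n$ tasks of requirement $1+\epsilon$ has one dedicated processor and container loads $\delta'+\delta''=\epsilon$ with $0\le\delta''\le\theta\epsilon\delta'$. Then they need $2n$ processors.
\end{enumerate}
\end{theorem}

\begin{proof}
1) Let $K$ be a large integer and $c_i=x_i/(K-1)<1$. Task $\tau_i$ has one vertex of WCET $1$, followed by $K$ independent leaves of WCET $c_i$, and $D_i=T_i=2+c_i$. Then $D_i-L_i=1$ and $C_i-L_i=x_i$, so $\gamma_i=x_i$. Since $W_i(j+1)\le L_i+jc_i$, no term in Definition~\ref{d:kappa} is below $x_i$, and $\kappa_i=x_i$. Release all tasks at time $0$. Their leaves have total WCET above $\sum x_i$ and must run within $[1,2+\max_i c_i]$. This is impossible for large $K$.

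2) The assumption means $\delta'<\epsilon/(1+\epsilon)$. Take vertices $p_1,\dots,p_K$ of WCET $\delta'$ and $u_1,\dots,u_K$ of WCET $1$. For $k\ge2$, add edges from $p_{k-1}$ to $p_k$ and to $u_k$. Then $L=1+(K-1)\delta'$ and $C-L=K-1+\delta'$. Set $D=L+(C-L)/(1+\epsilon)$, so that $\kappa=\gamma=1+\epsilon$. During $[k-1,k)$, run $u_k$ at speed $1$ and $p_k$ at speed $\delta'$. This is work-conserving and gives $R=K$. But as $K$ grows,
\[
D/K\to\delta'+\frac1{1+\epsilon}<1 .
\]

3) We have $\delta'\ge\epsilon/(1+\theta\epsilon)>1/2$, so the $n$ larger container tasks need $n$ different shared processors.
\end{proof}

The case $\theta=0$ of part 3 is that of a single container task. It can need nearly $4/3$ times as many processors as \Exact. Minimizing the number of processors is then ordinary bin packing, which is NP-hard. A second container task removes both the loss and the hardness.

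\section{Related Work}

Federated scheduling was introduced in \cite{li}, on the basis of Graham's bound \cite{graham}. The closest work to ours is \cite{jiang}. Container tasks, the dispatcher, the reduction to uniform multiprocessors and the condition for cutting a container task all come from that paper, which packs the pieces by a Worst-Fit heuristic. The uniformity parameter goes back to \cite{funk}. For constrained deadlines, dedicating processors rules out a constant speedup factor \cite{chen,reservation}. Our algorithms share this limitation, since their optimality is relative to the requirements.

Response time bounds that use several long paths were developed for identical processors in \cite{longpaths,ppp,multipath}. It is shown in \cite{multipath} that its bound dominates the earlier multi-path bounds. The idea of discounting the work on several chains is due to these papers. Theorem~\ref{t:bound} carries it to different speeds by a direct argument with two chains, and so makes it usable for fractional capacities.

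Other ways to reduce the waste of federated scheduling include reservation servers \cite{reservation,ppp}, virtual processors that reclaim idle time \cite{virtual}, fluid scheduling \cite{fluid}, and precomputed schedules of each DAG \cite{dinh,sfs}. These methods use further information or other forms of sharing, and we claim no dominance over them beyond Theorem~\ref{t:dominance}. A global fluid scheduler could also serve uncut container tasks at full load, but they would migrate. In \Exact\ every container task stays on one processor.

Packing with unrestricted cuts is solved by the wrap-around rule \cite{mcnaughton}. Later variants charge for cuts or limit their number \cite{shachnai}, limit the number of pieces per bin \cite{epstein}, or impose load-balancing constraints on the pieces \cite{castro}. We know of no earlier perfect-packing result for a ratio constraint that depends on the item size.

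\section{Conclusions}

For heavy constrained-deadline DAG tasks, semi-federated scheduling needs no more processors than the rounded-up sum of the requirements. Two container tasks per task suffice, even for the smaller multi-path requirements, and the cutting rule imposed by work-conserving dispatching is just permissive enough. With more container tasks, light tasks can be included without loss when $2U\le\beta$. Two questions remain: how well mixed task sets can be packed outside this range, and how the algorithms perform when overheads are measured.

\begin{thebibliography}{99}

\bibitem{li}
J.~Li, J.-J. Chen, K.~Agrawal, C.~Lu, C.~Gill, and A.~Saifullah, ``Analysis of federated and global scheduling for parallel real-time tasks,'' in \emph{ECRTS}, 2014.

\bibitem{jiang}
X.~Jiang, N.~Guan, X.~Long, and W.~Yi, ``Semi-federated scheduling of parallel real-time tasks on multiprocessors,'' in \emph{RTSS}, 2017. arXiv:1705.03245.

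\bibitem{mcnaughton}
R.~McNaughton, ``Scheduling with deadlines and loss functions,'' \emph{Management Science}, 1959.

\bibitem{multipath}
Q.~He, N.~Guan, S.~Zhao, and M.~Lv, ``Multi-path bound for DAG tasks,'' \emph{IEEE Trans. Computer-Aided Design of Integrated Circuits and Systems}, 2024. arXiv:2310.15471.

\bibitem{dertouzos}
M.~L. Dertouzos, ``Control robotics: The procedural control of physical processes,'' in \emph{IFIP Congress}, 1974.

\bibitem{funk}
S.~Funk, J.~Goossens, and S.~Baruah, ``On-line scheduling on uniform multiprocessors,'' in \emph{RTSS}, 2001.

\bibitem{reservation}
N.~Ueter, G.~von~der Br\"uggen, J.-J. Chen, J.~Li, and K.~Agrawal, ``Reservation-based federated scheduling for parallel real-time tasks,'' in \emph{RTSS}, 2018. arXiv:1712.05040.

\bibitem{graham}
R.~L. Graham, ``Bounds on multiprocessing timing anomalies,'' \emph{SIAM Journal on Applied Mathematics}, 1969.

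\bibitem{chen}
J.-J. Chen, ``Federated scheduling admits no constant speedup factors for constrained-deadline DAG task systems,'' \emph{Real-Time Systems}, 2016.

\bibitem{longpaths}
Q.~He, N.~Guan, M.~Lv, X.~Jiang, and W.~Chang, ``Bounding the response time of DAG tasks using long paths,'' in \emph{RTSS}, 2022.

\bibitem{ppp}
N.~Ueter, M.~G\"unzel, G.~von~der Br\"uggen, and J.-J. Chen, ``Parallel path progression DAG scheduling,'' arXiv:2208.11830, 2022.

\bibitem{virtual}
X.~Jiang, N.~Guan, H.~Liang, Y.~Tang, L.~Qiao, and W.~Yi, ``Virtually-federated scheduling of parallel real-time tasks,'' in \emph{RTSS}, 2021.

\bibitem{fluid}
F.~Guan, J.~Qiao, and Y.~Han, ``DAG-Fluid: A real-time scheduling algorithm for DAGs,'' \emph{IEEE Trans. Computers}, 2021.

\bibitem{dinh}
S.~Dinh, C.~Gill, and K.~Agrawal, ``Efficient deterministic federated scheduling for parallel real-time tasks,'' in \emph{RTCSA}, 2020.

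\bibitem{sfs}
S.~Lendve, K.~Bletsas, and P.~F. Souto, ``Efficiently scheduling parallel DAG tasks on identical multiprocessors,'' arXiv:2410.17563, 2024.

\bibitem{shachnai}
H.~Shachnai, T.~Tamir, and O.~Yehezkely, ``Approximation schemes for packing with item fragmentation,'' \emph{Theory of Computing Systems}, 2008.

\bibitem{epstein}
L.~Epstein and R.~van Stee, ``Improved results for a memory allocation problem,'' arXiv:cs/0612100, 2006.

\bibitem{castro}
D.~Castro-Silva and E.~Gourdin, ``A study on load-balanced variants of the bin packing problem,'' arXiv:1810.12086, 2018.

\bibitem{level}
E.~C. Horvath, S.~Lam, and R.~Sethi, ``A level algorithm for preemptive scheduling,'' \emph{Journal of the ACM}, 1977.

\end{thebibliography}

\section*{Appendix-A: On-Line Admission with a Modified Dispatcher}

\Exact\ sorts the tasks, so it needs the whole set in advance. Here we obtain an on-line allocation by changing the dispatcher. The change borrows the classical idea of letting jobs take turns on fast and slow processors \cite{level}.

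Let a task have $x=\lfloor\kappa\rfloor$ dedicated processors and container loads $\delta'\ge\delta''>0$ with $\delta'+\delta''=\epsilon$. The cut need not be legal. In each phase with exactly $x+1$ running vertices, the \emph{swapping dispatcher} exchanges the vertex on $\delta'$ with one on a dedicated processor at the midpoint of the phase. It computes the phase length using their average speed $(1+\delta')/2$, so no vertex finishes inside the phase. All other phases, and tasks with at most one container task, are handled as before.

\begin{theorem}
With the swapping dispatcher, heavy tasks with $L_i<D_i\le T_i$ can be admitted one at a time, in any order, without changing earlier allocations. Each has at most two container tasks, all deadlines are met, and the admitted tasks always occupy $\lceil\sum\kappa_i\rceil$ processors.
\end{theorem}

\begin{proof}
Give a new task $\lfloor\kappa\rfloor$ dedicated processors. Put as much of $\epsilon$ as fits on the partial processor, if there is one, and the rest on an empty processor. At most one processor is ever partial, which gives the count.

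By Lemma~\ref{l:loads} and the proof of Property~\ref{p:runtime}, it remains to show $R\le D$ for a task with two container tasks. Follow the proof of Theorem~\ref{t:bound}, with the phases as intervals. The chains $\pi$ and $\rho$ depend only on which vertices run, and (\ref{e:sigma}) holds at every instant. We claim that $\sigma+(g-1)\sigma_\pi$ averages at least $g$ over each phase. Let $q$ be the number of running vertices.
\begin{itemize}
\item If $q\le x$, then $\sigma\ge1$ and $\sigma_\pi=1$.
\item If $q=x+2$, then $\sigma\ge\kappa-j=g$.
\item If $q=x+1$, then $\sigma\ge g-\delta''$ and $\sigma_\pi$ averages at least $1/2$. Moreover, $(g-1)/2\ge\epsilon/2\ge\delta''$.
\end{itemize}
Integrating gives $gR\le C-W(j+1)+gL\le gD$.
\end{proof}

The container tasks still release at most $2N$ jobs per release. The price is up to $N$ exchanges, each of which interrupts a vertex on a dedicated processor. \Exact\ never does this.

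\section*{Appendix-B: Illustration of \Exact}

Take five tasks with $\kappa_i=9/5$ on nine processors. Five processors are dedicated, and five items of size $4/5$ must fill the other four. We measure sizes in units of $1/45$. A bin has size $45$, an item has size $36$, and a piece is legal if its size is at most $16$ or at least $20$. The wrap-around rule fails, since it cuts the third item into $18+18$.

The blocks are $\{1,2\}$, $\{3\}$, $\{4\}$ and $\{5\}$, with carries $27$, $18$, $9$ and $0$. Step $r=2$ must hold back $18$, but the smaller piece of item 3 is at most $16$. It therefore requests a reserve of size between $2$ and $4$. Step $r=1$ provides one by cutting $2$ units off item 1. The result is as follows.

\begin{center}
\begin{tabular}{c|ccccc}
 & $\tau_1$ & $\tau_2$ & $\tau_3$ & $\tau_4$ & $\tau_5$\\ \hline
bin 1 & 34 & 11 & & & \\
bin 2 & & 25 & 20 & & \\
bin 3 & 2 & & 16 & 27 & \\
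bin 4 & & & & 9 & 36
\end{tabular}
\end{center}

Every bin is full and every cut is legal. The reserve skips bin 2 and is placed in bin 3. \SFtwo\ needs ten processors for this task set.

\end{document}
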